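\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bPhi}{\bar\Phi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A sharp law of the iterated logarithm for martingale arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Kolmogorov--Erd\H{o}s integral test for sub-Gaussian martingale triangular arrays whose consecutive rows differ entrywise by at most $\delta_n$ in $L^q$. For conditionally normal entries the test is necessary and sufficient, for every sequence $\{\delta_n\}$ and every $1<q<\infty$. In particular, when $\delta_n=1/n$ the best constant in the law of the iterated logarithm is $\sqrt{q/(q-1)}$, whereas it is $1$ for arrays with independent columns. The upper bound rests on a new maximal inequality. The extremal arrays are built from branching random walks, and each of their rows is i.i.d.\ standard normal.
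\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60F15, 60G42, 60E15.\\
\textbf{Keywords:} Martingale arrays, Law of the iterated logarithm, Integral test, Branching random walk.

\section{Law of the iterated logarithm for martingale arrays}\label{sec1}

We work on a probability space $(\Omega,\F,\p)$ with a filtration $\{\F_i,\;i\geq 0\}$. Consider a martingale-difference array $\{D_{n,i},\;1\leq i\leq n\}$, $n\geq1$, whose rows all use this filtration: $D_{n,i}$ is integrable and $\F_i$-measurable, and $\E(D_{n,i}|\F_{i-1})=0$. Put $M_{n,k}:=\sum_{i=1}^kD_{n,i}$. Fix $q\in(1,\infty)$, write $q'=q/(q-1)$, and let $\{\delta_n\}$ be nonnegative numbers. We make two assumptions.
\begin{description}
\item[A1] $\E\left(e^{tD_{n,i}}|\F_{i-1}\right)\leq e^{t^2/2}$ for all $t\in\Real$ and $1\leq i\leq n$.
\item[A2] $\|D_{n,i}-D_{n-1,i}\|_q\leq\delta_n$ for all $1\leq i<n$.
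\end{description}
Assumption (A1) holds for instance if $|D_{n,i}|\leq1$. When it holds with equality we call the array \emph{conditionally normal}. Each row is then i.i.d.\ $N(0,1)$, but different rows need not be jointly Gaussian. We ask what the law of the iterated logarithm (LIL) for $M_{n,n}$ becomes when the rows drift as in (A2), and whether the answer depends on the norm in which the drift is measured.

Stability of the rows is the hypothesis of Atchad\'e \cite{atchade}. His strong law $c_nM_{n,n}\to0$ needs only moment conditions, the main one being $\sum_nc_n\|R_n\|_p<\infty$ with $R_n=\sum_{i<n}(D_{n,i}-D_{n-1,i})$. In his application to kernel regression this is checked through (A2) with $q=2$. For $q=2$ and $\delta_n=1/n$, the same check allows $1/c_n=\sqrt n(\log n)^{1+\eps}$. Under (A1) alone, Azuma's inequality \cite{azuma} gives the envelope $\sqrt{2n\log n}$, which independent rows attain \cite{huweber}.

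Results on the iterated logarithm scale are known when the dependence between the rows is prescribed. They cover sums with deterministic weights \cite{laiwei,yokoyama} and moving windows, where one sees a transition from the iterated to the single logarithm \cite{gjs}. For walks whose steps are independently resampled, the LIL keeps its constant \cite{bhps} and the integral test changes only by a polynomial factor \cite{klm}. It is also known that a family of martingales can have a much larger supremum than the corresponding family of independent sums \cite{rst}. We know of no earlier integral test or sharp constant under a condition such as (A2).

The model for our result is the classical test for identical rows \cite{erdos,feller}. We write $\bPhi$ for the upper tail of $N(0,1)$.

\begin{theorem}[Kolmogorov--Erd\H{o}s--Feller test]\label{thmKEF}
Let $\{Z_i\}$ be i.i.d.\ $N(0,1)$ and let $x_n\geq1$ be non-decreasing. The probability that $Z_1+\dots+Z_n>x_n\sqrt n$ infinitely often is $0$ if $\sum_nn^{-1}x_n^2\bPhi(x_n)<\infty$, and $1$ otherwise.
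\end{theorem}

We begin with a maximal inequality. As in \cite{atchade}, we continue each row along the diagonal and set
\[S_{m,k}:=\sum_{i=1}^kD_{m\vee i,i},\qquad m\geq1,\;k\geq0.\]
Then $\{(S_{m,k},\F_k),\;k\geq0\}$ is a martingale and $S_{m,m}=M_{m,m}$. We shall also use M\'oricz's inequality (\cite{moricz}, Theorem 1). It says that if $p>0$, $\nu>1$, $u_j\geq0$, and $\E|W_m-W_l|^p\leq(\sum_{l<j\leq m}u_j)^\nu$ for all $n\leq l<m\leq N$, then
\begin{equation}\label{moricz}
\E\Big[\max_{n\leq m\leq N}|W_m-W_n|^p\Big]\leq C(p,\nu)\Big(\sum_{n<j\leq N}u_j\Big)^\nu.
\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change between lines. We set
\[\psi(x):=\bPhi(x)\;\mbox{ for conditionally normal arrays},\qquad \psi(x):=e^{-x^2/2}\;\mbox{ for all other arrays}.\]

\begin{theorem}\label{thmmax}
Assume (A1) and (A2). For $1\leq n\leq N$ and $1\leq x\leq\sqrt N$,
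\begin{equation}\label{maxineq}
\p\Big(\max_{n\leq m\leq N}M_{m,m}>x\sqrt N\Big)\leq C\psi(x)\Big[1+\sum_{m=n+1}^N\min\big(1,\delta_m\psi(x)^{-1/q}\big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Write $\psi=\psi(x)$, $\theta=x/\sqrt N\leq1$ and $p=\max(q,2)$. Define
\[W_m:=\left(\theta S_{m,N}-x^2+1\right)_+,\qquad W^*:=\max_{n\leq m\leq N}W_m.\]
If $M_{m,m}>x\sqrt N$, then $\E(W^*|\F_m)\geq\theta M_{m,m}-x^2+1>1$. By Doob's inequality, the left side of (\ref{maxineq}) is therefore at most $\E[(W^*)^p]$.

\medskip\noindent\emph{Step 1: one row.} Let $0\leq i\leq N$ and $t=\theta^2(N-i)$. We claim that for all $g\in\Real$,
\begin{equation}\label{tail}
\p\left(x^2-\theta S_{m,i}\leq g\right)\leq C\psi\sqrt{1+t}\;e^{g-t/2}.
\end{equation}
Put $v=\theta^2i=x^2-t$. By (A1), $\E e^{\theta S_{m,i}}\leq e^{v/2}$, so Markov's inequality bounds the left side by $e^{-x^2/2}e^{g-t/2}$. In the conditionally normal case with $v>0$, the density of $\theta S_{m,i}$ at $z$ is at most $v^{-1/2}e^{v/2-z}$. The bound then improves by the factor $\min(1,v^{-1/2})$, which is at most $\sqrt{2(1+t)}/x$ because $(1+v)(1+t)\geq x^2$. As $\bPhi(x)\geq cx^{-1}e^{-x^2/2}$, this proves (\ref{tail}). Taking $i=N$ gives $\p(W_m\geq w)\leq C\psi e^{-w}$ for $w>0$, and so
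\begin{equation}\label{Wmom}
\E(W_m^p)\leq C\psi.
\end{equation}

\noindent\emph{Step 2: two rows.} Choose $r\geq4$ so large that $\beta:=1-4/(3r)$ satisfies $q\beta>1$. For $l,m\in[n,N]$ let $\eta=\sum_{l\wedge m<j\leq l\vee m}\delta_j$. We show that
\begin{equation}\label{Wincr}
\E|W_m-W_l|^p\leq C\psi^{1-\beta}\eta^{q\beta}.
\end{equation}
Cut the columns into stretches of length $s=\lfloor\theta^{-2}\rfloor$, counted backwards from $N$. For $0\leq j\leq\lceil N/s\rceil$ put
\[i_j=(N-js)_+,\qquad t_j=\theta^2(N-i_j),\qquad\G_j=\F_{i_j},\qquad G_j=x^2-\theta S_{m,i_j}.\]
Since $1/2\leq s\theta^2\leq1$, we have $t_j-t_{j-1}\leq1$ and $t_j\geq(j-1)/2$ for $j\geq1$.

Let $A=\{W_m>0\}=\{G_0<1\}$, and for $j\geq1$ let $U_j=\p(A|\G_{j-1})$ and $H_j=\E(U_j^r|\G_j)$. Chernoff's bound with parameter $2/r$ gives $U_j^r\leq\exp(2-2G_{j-1}+2t_j/r)$. Applying (A1) on the $j$th stretch, we get
\[H_j\leq\min\big(1,e^{-2(G_j-g_j)}\big),\qquad g_j:=2+t_j/r.\]
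Hence, by (\ref{tail}) and $r\geq4$,
\begin{equation}\label{Hbound}
\E\big(H_j^{3/4}\big)\leq\frac32\int_0^\infty e^{-3z/2}\,\p(G_j\leq g_j+z)\,dz\leq C\psi\sqrt{1+t_j}\;e^{-t_j/4}\leq C\psi e^{-j/10}.
\end{equation}

Next let $e_i=D_{m\vee i,i}-D_{l\vee i,i}$, and define
\[\Delta_j=\theta\sum_{i_j<i\leq i_{j-1}}e_i,\qquad V_j=\frac1s\sum_{i_j<i\leq i_{j-1}}\E\left(|e_i|^q|\G_j\right).\]
By (A2), $\E(V_j)\leq\eta^q$. With $r'=r/(r-1)$ we have $\beta r'<1$, and
\[\E\big(|\Delta_j|^{pr'}|\G_j\big)\leq\frac Cs\sum_{i_j<i\leq i_{j-1}}\E\big(|e_i|^{pr'}|\G_j\big)\leq CV_j^{\beta r'}.\]
The first inequality follows from Burkholder's inequality (\cite{hallheyde}, Theorem 2.10), convexity and $s\theta^2\leq1$. The second is H\"older's inequality applied to $|e_i|^{q\beta r'}\cdot|e_i|^{(p-q\beta)r'}$, since by (A1) each conditional moment of $e_i$ is bounded by a constant.

As $\Delta_j$ is $\G_{j-1}$-measurable and $r(1-\beta)=4/3$, two more applications of H\"older's inequality give
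\[\E\left(\mathbf 1_A|\Delta_j|^p\right)=\E\left(U_j|\Delta_j|^p\right)\leq C\,\E\big(H_j^{1/r}V_j^\beta\big)\leq C\big(\E H_j^{3/4}\big)^{1-\beta}(\E V_j)^\beta.\]
By (\ref{Hbound}) this is at most $Ce^{-cj}\psi^{1-\beta}\eta^{q\beta}$. Now $(W_m-W_l)_+\leq\sum_j\mathbf 1_A|\Delta_j|$. We sum the $L^p$ norms and then exchange the roles of $l$ and $m$ to obtain (\ref{Wincr}).

\medskip\noindent\emph{Step 3: all rows.} Going from left to right, split $\{n,\dots,N\}$ into maximal intervals $\{l,\dots,l'\}$ with $\sum_{l<m\leq l'}\delta_m\leq\psi^{1/q}$. Every interval but the last satisfies $\sum_{l<m\leq l'+1}\min(1,\delta_m\psi^{-1/q})\geq1$. So the number of intervals is at most the bracket in (\ref{maxineq}). On each of them, (\ref{Wmom}), (\ref{Wincr}) and (\ref{moricz}) with $\nu=q\beta$ give
\[\E\Big[\max_{l\leq m\leq l'}W_m^p\Big]\leq C\psi+C\psi^{1-\beta}\psi^\beta\leq C\psi.\]
Adding these bounds completes the proof.
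\end{proof}

Call a sequence $\{x_n\}$ a \emph{boundary} if, from some index $N_1$ on, $1\leq x_n\leq\sqrt n$, $x_n$ is non-decreasing and $x_n/\sqrt n$ is non-increasing. Set
\[T(\psi):=\sum_{n\geq N_1}\left[\frac{x_n^2}{n}\,\psi(x_n)+\min\Big(\psi(x_n),\;\delta_n\psi(x_n)^{1-1/q}\Big)\right].\]
The next theorem is our main result. It requires no regularity of $\{\delta_n\}$.

\begin{theorem}\label{thmtest}
Let $1<q<\infty$, $\delta_n\geq0$, and let $\{x_n\}$ be a boundary.
\begin{enumerate}
\item[(i)] If an array satisfies (A1), (A2) and $T(\psi)<\infty$, then almost surely $|M_{n,n}|\leq x_n\sqrt n$ for all large $n$.
\item[(ii)] If $T(\bPhi)=\infty$, there is a conditionally normal array satisfying (A2) for which, almost surely, $M_{n,n}>x_n\sqrt n$ infinitely often.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We use the blocks of Erd\H{o}s \cite{erdos}. Put $y_k=x_{N_k}$, $N_{k+1}=N_k+\lceil N_k/y_k^2\rceil$ and $I_k=\{N_k,\dots,N_{k+1}-1\}$. Then $N_k/y_k^2\leq|I_k|\leq2N_k/y_k^2$, and
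\begin{equation}\label{block}
n\leq N_k(1+y_k^{-2}),\qquad y_k^2\leq x_n^2\leq y_k^2+1,\qquad n\in I_k.
\end{equation}
On $[1,\infty)$, a bounded change in $x^2$ changes $\psi(x)$ by a bounded factor. Therefore
\begin{equation}\label{series}
T(\psi)<\infty\iff\sum_k\psi(y_k)(1+L_k)<\infty,\qquad L_k:=\sum_{n\in I_k}\min\big(1,\delta_n\psi(y_k)^{-1/q}\big).
\end{equation}
If the series converges then $y_k\to\infty$. For large $k$, apply Theorem \ref{thmmax} to $D$ and to $-D$, with $n=N_k$, $N=N_{k+1}-1$ and $x^2=y_k^2-1$. By (\ref{block}), $x^2N\leq y_k^2N_k\leq x_m^2m$ for $m\in I_k$. So the probability that $|M_{m,m}|>x_m\sqrt m$ for some $m\in I_k$ is at most $C\psi(y_k)(1+L_k)$, and the Borel--Cantelli lemma applies.
\end{proof}

Part (ii) is proved in Section \ref{sec2}. The two parts together identify the best constants on both logarithmic scales.

\begin{corollary}\label{cor}
Assume (A1) and (A2), and let $c_0,\alpha>0$.
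\begin{enumerate}
\item[(a)] If $\delta_n=c_0n^{-1}(\log n)^{\alpha-1}$, then
$\displaystyle\limsup_{n\to\infty}\frac{|M_{n,n}|}{\sqrt{2n\log\log n}}\leq\sqrt{\max(1,\alpha q')}$ almost surely.
\item[(b)] If $\delta_n=c_0n^{\alpha-1}$, then
$\displaystyle\limsup_{n\to\infty}\frac{|M_{n,n}|}{\sqrt{2n\log n}}\leq\sqrt{\min(1,\alpha q')}$ almost surely.
\end{enumerate}
In each case, and for all $c_0$, $\alpha$ and $q$, some conditionally normal array gives equality almost surely.
\end{corollary}

\begin{proof}
For (a) take $x_n^2=2b\log\log n$, so that $\psi(x_n)\leq(\log n)^{-b}$. Then $T(\psi)<\infty$ if $b>\max(1,\alpha q')$. If $b=1$, the first part of $T(\bPhi)$ diverges. If $b=\alpha q'$, the second part diverges, because its terms are of order $(n\log n)^{-1}(\log\log n)^{-1/(2q')}$.

For (b) take $x_n^2=2b\log n$, so that $\psi(x_n)\leq n^{-b}$. Then $T(\psi)<\infty$ if $b>\min(1,\alpha q')$. If $b=\min(1,\alpha q')$, both arguments of the minimum in $T(\bPhi)$ are at least a constant multiple of $n^{-1}(\log n)^{-1/2}$, so $T(\bPhi)=\infty$.
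\end{proof}

\begin{remark}
For $\delta_n=c_0/n$ the best LIL constant is $\sqrt{q/(q-1)}$, however small $c_0$ is. It equals $\sqrt2$ for $q=2$. Letting $q\downarrow1$ shows that no finite constant is valid under an $L^1$ bound. The test also gives the next term: the boundary $x_n^2=2q'\log\log n+b\log\log\log n$ is an eventual upper bound for all conditionally normal arrays satisfying (A2) if and only if $b>2q'-1$. At the other end, (b) shows that a drift of $n^{-1/q}$ already permits fluctuations as large as those of independent rows.
\end{remark}

The dependence on $q$ comes from the dependence between columns. The next proposition, proved by routine chaining, makes this precise.

\begin{proposition}\label{propind}
Assume (A1), that $\E|D_{n,i}-D_{n-1,i}|\leq c_0/n$ for $i<n$, and that the columns $\{D_{n,i},\;n\geq i\}$, $i\geq1$, are independent. Then $\limsup_n|M_{n,n}|/\sqrt{2n\log\log n}\leq1$ almost surely.
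\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and $p>4$. Here $C$ depends on $p$ and $c_0$. Let $N=\lceil(1+\eps)^k\rceil$, $N/2\leq l<m\leq N$ and $\eta=(m-l)/N\geq1/N$. The variables $e_i=D_{m\vee i,i}-D_{l\vee i,i}$ are independent and centered, and $\E e_i^2\leq(\E|e_i|\,\E|e_i|^3)^{1/2}\leq C\eta^{1/2}$. Rosenthal's inequality (\cite{hallheyde}, Theorem 2.12) gives
\[\E|S_{m,N}-S_{l,N}|^p\leq C\big(N^{p/2}\eta^{p/4}+N\big)\leq CN^{p/2}\eta^{p/4}.\]
Split $[N/2,N]$ into $Q=\lceil k^\eps\rceil$ equal intervals, and let $l(m)$ be the first integer of the interval containing $m$. By (\ref{moricz}), $O:=\max_m|S_{m,N}-S_{l(m),N}|$ satisfies $\E(O^p)\leq CN^{p/2}Q^{1-p/4}$. Moreover $|M_{m,m}|\leq|S_{l(m),m}|+\E(O|\F_m)$. Doob's inequality and (A1) now give
\[\p\Big(\max_{N/2\leq m\leq N}|M_{m,m}|>\sqrt{2(1+2\eps)N\log k}+\sqrt N\Big)\leq2Qk^{-1-2\eps}+CQ^{1-p/4}.\]
For large $p$ this is summable in $k$. We apply the Borel--Cantelli lemma and let $\eps\downarrow0$.
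\end{proof}

\section{Extremal arrays from branching random walks}\label{sec2}

We now prove Theorem \ref{thmtest}(ii). Assumption (A2) limits the drift only on average, so neighboring rows may separate quickly on a rare event. We let them separate exactly when their common past makes a crossing of the boundary plausible. The rows of a block will follow the leaves of a branching random walk while those leaves are promising, and will follow one common sequence otherwise. Refining adaptively around the currently best index is the idea behind the example of thresholds in \cite{rst}. We count the successful leaves by a second moment method restricted to well-behaved paths, as in \cite{bramson}.

Since $q>1$, we can fix $\mu>\eps>0$, depending only on $q$, such that
\[\rho:=2e^{-(\mu-\eps)^2/2}<1\qquad\mbox{and}\qquad\gamma:=e^{(\mu+2\eps)^2/(2q)}<2.\]
Note that $\mu>1$. The first inequality will control the correlation between leaves, and the second the amount of drift needed to visit them all.

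\begin{proposition}\label{propwalk}
Let $\{Y_j\}$ be a random walk with $N(0,1)$ steps and $Y_0=0$. There is a constant $B=B(q)>0$ such that for all $d\geq1$, with $p:=\p(Y_d>\mu d)=\bPhi(\mu\sqrt d)$,
\begin{equation}\label{wa}
\p\big(Y_d>\mu d\mbox{ and }|Y_j-\mu j|\leq\eps j+B\mbox{ for all }j\leq d\big)\geq p/2.
\end{equation}
Moreover, for $1\leq j\leq d$,
\begin{align}
\p\big(Y_j\geq(\mu-\eps)j-B\big)&\leq C(\rho/2)^j,\label{wb}\\
\p\big(Y_d-Y_j>\mu d-(\mu+\eps)j-B\big)&\leq Cp\gamma^{qj}.\label{wc}
\end{align}
\end{proposition}

\begin{proof}
We have $\p(Y_d>\mu d+B/2)\leq e^{-\mu B/2}p$. The bridge $\{Y_j-jY_d/d,\;j\leq d\}$ is independent of $Y_d$, and its $j$th term is centered normal with variance at most $j$. So the probability that $|Y_j-jY_d/d|>\eps j+B/2$ for some $j$ is at most $2e^{-\eps B/2}\sum_{j\geq1}e^{-\eps^2j/2}$. For large $B$ these two bounds give (\ref{wa}).

Inequality (\ref{wb}) is Chernoff's bound with parameter $\mu-\eps$. By independence, the product of the left side of (\ref{wc}) and $\p(Y_j\geq(\mu+\eps)j+B)$ is at most $p$. The latter probability is at least $ce^{-(\mu+2\eps)^2j/2}=c\gamma^{-qj}$, which gives (\ref{wc}).
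\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtest}(ii)]
Let $Z_i$ and $Z_i^{k,u}$, for $i,k\geq1$ and $u\geq0$, be independent $N(0,1)$ variables. Let $\F_i$ be generated by those with subscript at most $i$. If $\sum_nn^{-1}x_n^2\bPhi(x_n)=\infty$, the array $D_{n,i}=Z_i$ works by Theorem \ref{thmKEF}. In the notation of (\ref{series}) with $\psi=\bPhi$, we may therefore assume that
\begin{equation}\label{case}
\sum_k\bPhi(y_k)<\infty\qquad\mbox{and}\qquad\sum_k\bPhi(y_k)L_k=\infty.
\end{equation}
In particular $y_k\to\infty$.

\medskip\noindent\emph{Step 1: parameters.} Put
\[d_k=\lceil y_k^2/\mu^2\rceil+12,\quad s_k=\lfloor N_k(1-d_k^{-3})/d_k\rfloor,\quad a_k=N_k-d_ks_k,\quad p_k=\bPhi(\mu\sqrt{d_k}).\]
Then $c\bPhi(y_k)\leq p_k\leq\bPhi(y_k)$. Let $K=K(q)$ be the constant in (\ref{length}) below. Call $k$ \emph{good} if $y_k\geq5$, $d_k^4\leq N_k$ and $L_k\geq2K$. For good $k$, define the integer $b_k\geq1$ by $K2^{b_k}\leq L_k<K2^{b_k+1}$.

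The other indices contribute a finite amount to the second series in (\ref{case}). Indeed, only finitely many have $y_k<5$, those with $L_k<2K$ are controlled by the first series, and $d_k^4>N_k$ implies $\bPhi(y_k)L_k\leq N_k\exp(-cN_k^{1/4})$. Hence
\begin{equation}\label{diverge}
\sum_{k\text{ good}}2^{b_k}p_k=\infty.
\end{equation}
In Steps 2--4 we fix a good $k$ and mostly drop it from the notation. We have
\begin{equation}\label{param}
N/d^3\leq a\leq2N/d^3\qquad\mbox{and}\qquad\mu d\sqrt s\geq(y+5/y)\sqrt N.
\end{equation}
The last inequality holds because $\mu^2d^2s/N=\mu^2d(1-a/N)\geq\mu^2(d-1)\geq y^2+11$ and $y\geq5$.

\medskip\noindent\emph{Step 2: the branching random walk.} For $1\leq j\leq d$, let stretch $j$ be the set of columns $N-js<i\leq N-(j-1)s$. The stretches partition $(a,N]$ and are numbered backwards in time. A \emph{leaf} is an integer $0\leq v<2^b$. Define
\[\xi_{v,i}=\begin{cases}Z_i^{k,\lfloor v/2^{j-1}\rfloor}&\mbox{if $i$ is in stretch $j$ and $j\leq b$},\\ Z_i&\mbox{for all other }i\geq1,\end{cases}
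\qquad\quad Y^k_{v,j}=\frac1{\sqrt s}\sum_{N-js<i\leq N}\xi_{v,i}.\]
For each leaf, $\{Y_{v,j},\;j\leq d\}$ is a random walk as in Proposition \ref{propwalk}.

Say that $v$ is \emph{active on stretch $j$} if $Y_{v,d}-Y_{v,j}>\mu d-(\mu+\eps)j-B$. This event belongs to $\F_{N-js}$, and it depends on $v$ only through $\lfloor v/2^j\rfloor$. Let $\tilde\xi_{v,i}=\xi_{v,i}$ if $i$ lies in a stretch on which $v$ is active, and $\tilde\xi_{v,i}=Z_i$ otherwise. Also put $\tilde\xi_{-1,i}=\tilde\xi_{2^b,i}=Z_i$. Thus each $\tilde\xi_{v,i}$ is one of the independent normal variables with subscript $i$, selected in an $\F_{i-1}$-measurable way.

For distinct leaves, let $h(v,w)$ be the least $h$ with $\lfloor v/2^h\rfloor=\lfloor w/2^h\rfloor$. Put $h_v=h(v-1,v)$ for $0<v<2^b$, and $h_0=h_{2^b}=b$. For $0\leq v\leq2^b$, let $\Gamma_{v,i}\in\F_{i-1}$ be the event that different variables are selected for $\tilde\xi_{v-1,i}$ and $\tilde\xi_{v,i}$. This can happen only if $i$ lies in a stretch $j\leq h_v$ on which $v-1$ or $v$ is an active leaf. By (\ref{wc}),
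\begin{equation}\label{differ}
\p(\Gamma_{v,i})\leq Cp\gamma^{qh_v}.
\end{equation}

\noindent\emph{Step 3: the array.} Let $\kappa=\kappa(q)$ be a large constant, chosen below. Put $z_{-1}=0$ and $z_v=z_{v-1}+1+\kappa\gamma^{h_v}$ for $0\leq v\leq2^b$. For $1\leq h\leq b$, exactly $2^{b-h}$ integers $0<v<2^b$ have $h_v=h$. Since $\gamma<2$,
\begin{equation}\label{length}
z_{2^b}=2^b+1+\kappa\Big(2\gamma^b+\sum_{h=1}^b2^{b-h}\gamma^h\Big)\leq K2^b,
\end{equation}
where $K$ depends only on $\kappa$ and $\gamma$.

We define $\zeta_i(t)$ for $t\geq0$ as follows. On $[z_v,z_v+1]$, $-1\leq v<2^b$, it equals $\tilde\xi_{v,i}$, and on $[z_{2^b},\infty)$ it equals $Z_i$. On the gap $[z_{v-1}+1,z_v]$, let $\phi(t)$ increase linearly from $0$ to $\pi/2$ and set
\[\zeta_i(t)=\begin{cases}\tilde\xi_{v-1,i}\cos\phi(t)+\tilde\xi_{v,i}\sin\phi(t)&\mbox{on }\Gamma_{v,i},\\ \tilde\xi_{v,i}&\mbox{off }\Gamma_{v,i}.\end{cases}\]
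Then $\zeta_i(t)$ is $\F_i$-measurable and continuous in $t$, and its conditional law given $\F_{i-1}$ is $N(0,1)$.

For $t,t'$ in this gap, $\zeta_i(t)-\zeta_i(t')$ vanishes off $\Gamma_{v,i}$. On $\Gamma_{v,i}$ it is conditionally a centered normal variable with standard deviation at most $|\phi(t)-\phi(t')|=\pi|t-t'|/(2\kappa\gamma^{h_v})$. By (\ref{differ}), its $L^q$ norm is at most $C\kappa^{-1}p^{1/q}|t-t'|$. We take $\kappa$ at least this $C$. The triangle inequality then gives
\begin{equation}\label{lip}
\|\zeta_i(t)-\zeta_i(t')\|_q\leq\bPhi(y)^{1/q}|t-t'|\qquad\mbox{for all }t,t'\geq0.
\end{equation}

For $n\in I_k$ and $i\leq n$ set
\[D_{n,i}:=\zeta_i(\tau_n),\qquad\tau_n:=\sum_{m=N_k}^n\min\big(1,\delta_m\bPhi(y_k)^{-1/q}\big).\]
For rows in no good block set $D_{n,i}=Z_i$. This array is conditionally normal. In the last row of a good block $\tau_n=L_k\geq z_{2^b}$, so that row equals $\{Z_i\}$. The row preceding a good block therefore always equals $\{Z_i\}=\{\zeta_i(0)\}$, and (\ref{lip}) gives (A2) for every $n$.

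The sequence $\tau_n$ moves from $0$ to $L_k$ in steps of at most $1$, so it visits each interval $[z_v,z_v+1]$ that belongs to a leaf. Hence every leaf $v$ has a row $n(v)\in I_k$ with $D_{n(v),i}=\tilde\xi_{v,i}$ for all $i\leq n(v)$.

\medskip\noindent\emph{Step 4: crossing the boundary.} Let $E_{k,v}$ be the event that the walk $\{Y_{v,j}\}$ satisfies the conditions in (\ref{wa}) and that
\[\sum_{N<i\leq n}Z_i\geq-2\sqrt N/y\qquad\mbox{for all }n\in I_k.\]
The second requirement is independent of the first. It has probability at least $3/4$ by (\ref{block}) and Kolmogorov's inequality. Thus $3p_k/8\leq\p(E_{k,v})\leq p_k$.

On $E_{k,v}$ the leaf $v$ is active on every stretch, so $\tilde\xi_{v,i}=\xi_{v,i}$ for all $i$. For $n=n(v)$, (\ref{param}) gives
\[M_{n,n}=\sum_{i\leq a}Z_i+\sqrt s\,Y_{v,d}+\sum_{N<i\leq n}Z_i>\sum_{i\leq a}Z_i+(y+3/y)\sqrt N.\]
By (\ref{block}), $x_n\sqrt n\leq(y+1/y)\sqrt N$. So $M_{n,n}>x_n\sqrt n$ on $E_{k,v}$, unless $\sum_{i\leq a}Z_i<-2\sqrt N/y$. By (\ref{param}), this exceptional event has probability at most $\bPhi(\sqrt2\,d_k^{3/2}/y_k)$, which is at most $\bPhi(y_k)$ for large $k$. By (\ref{case}) it almost surely occurs for only finitely many good $k$. It remains to prove that almost surely infinitely many of the events $E_{k,v}$ occur.

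\medskip\noindent\emph{Step 5: the second moment.} Let $k\leq l$ be good and let $v$ be a leaf of block $k$. We claim that, summing over the leaves $w$ of block $l$,
\begin{equation}\label{pairs}
\sum_w\p(E_{k,v}\cap E_{l,w})\leq p_k\Big(2^{b_l}p_l+C\rho^{c(l-k)^{1/4}}\Big).
\end{equation}
If $1\leq j\leq d_l$ and $Y^l_{w,j}$ is independent of $Y^k_{v,d_k}$, then the definition of the events and (\ref{wb}) give
\begin{equation}\label{onepair}
\p(E_{k,v}\cap E_{l,w})\leq\begin{cases}p_kp_l&\mbox{if }j=d_l,\\ Cp_k(\rho/2)^j&\mbox{if }j<d_l.\end{cases}
\end{equation}
We distinguish three cases.

Suppose $l=k$. The term $w=v$ is at most $p_k$. For $1\leq h\leq b_k$ there are $2^{h-1}$ leaves with $h(v,w)=h$, and (\ref{onepair}) applies to them with $j=\min(h,d_k)$. Since $\rho<1$, (\ref{pairs}) follows.

Suppose $l>k$ and $a_l\geq N_k$. The two walks then use disjoint sets of columns, and (\ref{onepair}) applies with $j=d_l$.

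Suppose $l>k$ and $a_l<N_k$. Let $j_0=\lfloor(N_l-N_k)/s_l\rfloor$. The stretches of block $l$ with index at most $j_0$ lie beyond column $N_k$, and those with index at most $b_l$ use only the variables $Z_i^{l,u}$. So (\ref{onepair}) applies with $j=\min(d_l,\max(b_l,j_0))$. The sum in (\ref{pairs}) is then at most $p_k2^{b_l}p_l$ if $j=d_l$, and at most $Cp_k\rho^{j_0}$ otherwise. To bound $j_0$, note that
\[1+(l-k)/y_l^2\leq N_l/N_k<N_l/a_l\leq d_l^3.\]
In particular $l-k\leq Cy_l^8$. Since $s_l\leq N_l/d_l$,
\[j_0+1\geq d_l\Big(1-\frac{N_k}{N_l}\Big)\geq\frac{d_l(l-k)}{l-k+y_l^2}\geq c\min(l-k,y_l^2)\geq c(l-k)^{1/4}.\]
This proves (\ref{pairs}).

Finally, let $X_n$ count the events $E_{k,v}$ that occur with $k\leq n$ good, and let $\Sigma_n$ be the sum of $2^{b_k}p_k$ over the same $k$. Then $\E(X_n)\geq3\Sigma_n/8$, and $\E(X_n^2)\leq2\Sigma_n^2+C\Sigma_n$ by (\ref{pairs}). As $\Sigma_n\to\infty$ by (\ref{diverge}), the Paley--Zygmund inequality shows that $X_n\to\infty$ with positive probability. The event $E_{k,v}$ involves only variables with subscript $i>a_k$, and $a_k\geq N_k^{1/4}\to\infty$ along the good indices. So $\{X_n\to\infty\}$ is a tail event, and by Kolmogorov's zero-one law it has probability one.
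\end{proof}

\end{document}
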